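\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\fd}{\mathfrak d}
\newcommand{\sr}{\mathsf s}
\newcommand{\tg}{\mathsf t}
\newcommand{\Dv}{\mathsf D_v}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Intrinsic Geometry-Based Dispersion Operators:\\ A Weyl Law from the Cut Locus,\\ with an Application to Changepoint Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistics for data on a curved space are often built from a function $\psi$ of the geodesic distance $d$, and their large-sample behaviour depends on the eigenvalues of the kernel $\psi(d)$. We prove a Weyl law for these eigenvalues on every smooth closed Riemannian manifold of dimension $n\ge2$. For a smooth positive sampling density and a smooth $\psi$, possibly with a mild singularity at zero, the $k$th positive and the $k$th negative eigenvalue converge after multiplication by $k^{(n+3)/(2n)}$. The limits come entirely from the cut locus, on which no regularity is assumed, and are given by the spectral measure of a weighted graph. When $\psi'$ has no positive zero, they are nonzero exactly when an explicit determinant, the twist, is somewhere nonzero. For a generic metric they are then nonzero and equal in size, so asymptotically half of the eigenvalues are negative. Every ring torus has nonzero twist. As an application, we count the independent local changes of size $L$ that are detected by an origin-free CUSUM test based on squared distances. As $L\to\infty$, the count has order $L^{4/5}$ on the ring torus, the largest order possible on a closed surface, against $L^{2/3}$ on the round sphere and $L^{1/2}$ on the flat square torus.
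\end{abstract}

\section{Introduction}
Wind and wave directions, torsion angles and positions on the globe take values in a torus or a sphere. To analyse such observations one must first choose a geometry. A pair of angles, for example, can be placed on the flat torus or on a curved torus in $\R^3$.

Changepoint analysis asks whether the law of a sequence of observations shifts at an unknown time. For circular data see Lombard (1986) and Loizidou et al.\ (2026), and for procedures based on distances see Matteson and James (2014) and Dubey and M\"uller (2020). Biswas, Banerjee and Laha (2024) proposed using the intrinsic geometry of the curved torus and the sphere. They define a square of an angle through areas and form a CUSUM of squared deviations from an origin. On the basis of simulations, they attribute a gain in sensitivity to the varying curvature of the torus. This raises a general question: what does curvature add to a statistic built from intrinsic deviations? We study it with geodesic distance in place of their areas, so that it makes sense on every manifold. It then becomes a question about the spectrum of the kernel $\psi(d(x,y))$.

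Eigenvalue asymptotics for kernels that are singular only on the diagonal are classical (Birman and Solomyak, 1970). For the distance itself the diagonal gives the rate $k^{-(n+1)/n}$; see Bogomolny et al.\ (2003). On spheres, flat tori and projective spaces, geodesic kernels can be studied by harmonic analysis (Kroshnin et al., 2022; Lim and M\'emoli, 2024; Bilyk et al., 2024; Zhou, 2026). On more general manifolds there are obstructions to definiteness (Hjorth et al., 2002; Feragen et al., 2015; Venet, 2016). Laptev (1981) obtained spectral asymptotics for a class of Fourier integral operators, which is the closest analytic precedent known to us. We know of no asymptotic formula for geodesic kernels on a general closed manifold.

\medskip\noindent\textbf{Our contribution:} Let the manifold be smooth and closed, of dimension $n\ge2$, with a smooth positive sampling density. Let $\psi$ be admissible in the sense of Definition~\ref{def:op}, with $\psi'\neq0$ on $(0,\infty)$. Examples are $t$, $t^2$, $e^{-t}$ and $e^{-t^2}$. Write $\lambda_k^+$ and $-\lambda_k^-$ for the $k$th positive and negative eigenvalues, taken as zero if absent.
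\begin{enumerate}
\item The limits $\lim_k k^{(n+3)/(2n)}\lambda_k^\pm$ exist for every metric. We express them through a weighted graph built from the cut locus (Theorem~\ref{thm:weyl}). The diagonal contributes nothing at this order.
\item Both limits are positive if the cut locus is twisted somewhere, and both vanish otherwise. For a residual set of metrics they are positive and equal (Theorem~\ref{thm:const}).
\item The law gives the asymptotic number of independent local changes that a geodesic CUSUM test detects with prescribed power (Corollary~\ref{cor:power}).
\item Every ring torus is twisted. For squared distances, this number therefore grows with a larger exponent there than on the round sphere or the flat square torus (Corollary~\ref{cor:three}).
\end{enumerate}

\noindent\textbf{Challenges with the cut locus:} The cut locus of a smooth metric can be very irregular. Even where it is smooth, the associated oscillatory integral can degenerate, and one incoming frequency can produce several outgoing ones. We remove the irregular and degenerate parts by combining rank bounds with Hilbert--Schmidt bounds, in the manner of Birman and Solomyak (1977). We handle the branching by counting closed walks, as in the theory of local graph limits (Benjamini and Schramm, 2001). The treatment of periodic points by Lebesgue density follows an idea in Safarov and Vassiliev (1997).

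Section~\ref{sec:geo} develops the geometry, and Section~\ref{sec:op} defines the operator and its limiting graph model. Section~\ref{sec:test} sets out the testing problem. Section~\ref{sec:theory} contains the main theorems, Section~\ref{sec:ex} compares the three surfaces, and Section~\ref{sec:end} concludes.

\section{Intrinsic geometry of the cut locus}\label{sec:geo}
Throughout, $(M,g)$ is a connected closed $C^\infty$ Riemannian manifold of dimension $n\ge2$. Charts are chosen so that Riemannian volume is Lebesgue measure. We put
\[
s=\frac{n+3}{2},\qquad p=\frac ns=\frac{2n}{n+3}.
\]

\subsection{Regular and twisted pairs}
Call $(x,y)$ a \emph{cut pair} if $y$ is in the cut locus of $x$. Cut pairs form a compact symmetric set disjoint from the diagonal, and $d$ is smooth off these two sets. A cut pair is \emph{regular} if exactly two minimizing geodesics $\gamma_1,\gamma_2$ join $x$ to $y$, and the endpoints are conjugate along neither. Let $\Sigma$ be the set of regular pairs and $Z$ the set of other cut pairs. We use two published facts.
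\begin{itemize}
\item[(F1)] For each $y$, the set $\{x:(x,y)\in Z\}$ has zero $(n-1)$-dimensional Hausdorff measure (Hebda, 1987; see also Mantegazza and Mennucci, 2003).
\item[(F2)] Off the diagonal, in any chart, $x\mapsto c|x|^2-d(x,y)$ is locally convex for a constant $c$ that is locally uniform in $(x,y)$. This is the usual semiconcavity of distance (Mantegazza and Mennucci, 2003).
\end{itemize}

Near a regular pair, the inverse function theorem continues $\gamma_1,\gamma_2$ to geodesics with smooth lengths $d_1(x,y),d_2(x,y)$. By compactness, these remain the two shortest geodesics on a small neighbourhood. Hence the unordered pair $\{d_1,d_2\}$ is well defined on a symmetric open set $\Omega\supset\Sigma$, and there
\begin{equation}\label{eq:kink}
d=\tfrac12(d_1+d_2)-\tfrac12|\Phi|,\qquad \Phi=d_1-d_2,\qquad \Sigma=\{\Phi=0\}.
\end{equation}
In particular $Z$ is compact. We shrink $\Omega$ so that $\Phi_x,\Phi_y\ne0$ on it and $d_1,d_2$ stay in a compact subinterval of $(0,\infty)$. The function $\Phi$ is defined up to sign. Let $\sigma$ be surface measure on $\Sigma$ divided by $|\nabla\Phi|$.

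\begin{definition}
The \emph{twist} is the function on $\Omega$ given by
\[
\Delta=\left|\det\begin{pmatrix}\Phi_{xy}&\Phi_x\\ \Phi_y^{T}&0\end{pmatrix}\right|.
\]
A regular pair is \emph{twisted} if $\Delta>0$ there.
\end{definition}

This determinant is the rotational curvature of Phong and Stein (1986). It equals $|\Phi_x||\Phi_y|$ times the absolute determinant of $\Phi_{xy}$ on $\ker\Phi_x\times\ker\Phi_y$. Let $\mathcal J_i$ map $J'(0)$ to the value of $J$ at $y$, for normal Jacobi fields $J$ along $\gamma_i$ with $J(0)=0$. Differentiating $\nabla_xd_i=-\gamma_i'(0)$ gives
\begin{equation}\label{eq:jac}
(d_i)_{xy}[V,W]=-\langle V,\mathcal J_i^{-1}W^\perp\rangle,
\end{equation}
where $W^\perp$ is the component normal to $\gamma_i$. Each of these two forms is nondegenerate on $\ker\Phi_x\times\ker\Phi_y$, since $\gamma_i$ is transversal to both kernels. A pair is twisted when their difference is also nondegenerate.

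\subsection{Twist of the curved torus}
The ring torus has metric $r^2d\theta^2+(R+r\cos\theta)^2d\phi^2$, with $0<r<R$.

\begin{lemma}\label{lem:torus}
Every ring torus has a twisted pair.
\end{lemma}
\begin{proof}
Take $x,y$ on one meridian, at $\theta=\pm\pi/2$. A path between them has length at least $\pi r$, with equality only for the two half meridians. Along a meridian, $G=R+r\cos\theta$ solves the Jacobi equation. In arclength, the solution with initial data $(0,1)$ is therefore $G(0)G(t)\int_0^tG^{-2}$. Its values at $y$ along the outer and inner halves are
\[
j_\pm=rR^2\int_{-\pi/2}^{\pi/2}\frac{d\theta}{(R\pm r\cos\theta)^2},\qquad 0<j_+<j_-.
\]
So the pair is regular. The unit normal $\partial_\phi/G$ is parallel along both halves, and \eqref{eq:jac} gives $\Delta=4(1/j_+-1/j_-)>0$.
\end{proof}

The twist arises because one geodesic crosses the positively curved half of the torus and the other crosses the negatively curved half.

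\subsection{The cut graph}
For $(x,y)\in\Sigma$ and $\tau\ne0$, write $e=(x,y,\tau)$, with the convention that $\tau$ changes sign when $\Phi$ does. Define two nonzero covectors
\[
\sr(e)=(y,-\tau\Phi_y),\qquad \tg(e)=(x,\tau\Phi_x).
\]
The map $(y,\tau)\mapsto(\tau\Phi_x,\Phi)$ has absolute Jacobian $|\tau|^{n-1}\Delta$, and likewise with $x$ and $y$ exchanged. Thus both $\sr$ and $\tg$ pull the Liouville density $dz$ of $T^*M$ back to
\begin{equation}\label{eq:liou}
|\tau|^{n-1}\Delta\,d\sigma\,d\tau.
\end{equation}

\begin{definition}
The \emph{cut graph} has the nonzero covectors as vertices. It has an edge $e$ from $\sr(e)$ to $\tg(e)$ whenever $(x,y)$ is twisted.
\end{definition}

Each edge $e$ has a reverse $\bar e$, and there are no loops or multiple edges. Near an edge, $\tg\circ\sr^{-1}$ is a diffeomorphism. It preserves the Liouville form $\xi\cdot dx$, because $d\Phi=0$ along $\Sigma$. Countably many compositions $\kappa$ of such maps describe all walks in the graph. In particular, the union of the components that meet a null set is null.

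\begin{lemma}\label{lem:ae}
For almost every $z$, distinct vertices in the component of $z$ have distinct base points, and every closed walk in that component has $d\kappa=\mathrm{Id}$.
\end{lemma}
\begin{proof}
The derivative of a smooth map vanishes almost everywhere on its zero set. Write $\kappa(x,\xi)=(x',\xi')$. Almost everywhere on $\{x'=x\}$ we have $dx'=dx$. The identity $\xi'\cdot dx'=\xi\cdot dx$ then gives $\xi'=\xi$. Similarly, $d\kappa=\mathrm{Id}$ almost everywhere on $\{\kappa(z)=z\}$. Discard the components that meet the countably many exceptional sets.
\end{proof}

\subsection{Generic metrics}
We give the space of metrics on $M$ the $C^\infty$ topology.

\begin{lemma}\label{lem:dense}
The metrics that have a twisted pair form an open dense set.
\end{lemma}
\begin{proof}
Openness follows from the implicit function theorem. For density, fix $g$ and $x$, and let $y$ be a farthest point from $x$. At least two minimizing geodesics $\gamma_1,\gamma_2$ join them, and these meet only at their endpoints. Choose a smooth $u\ge0$ with zero set $\gamma_1\cup\gamma_2$. Put $u_i=\zeta_i\,d(\cdot,\gamma_i)^2$, where $\zeta_i\ge0$ is a bump function with small support around the midpoint of $\gamma_i$. Consider
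\[
(1+\epsilon u+\epsilon u_2+tu_1)g,\qquad \epsilon,t>0.
\]
Its only minimizers from $x$ to $y$ are $\gamma_1$ and $\gamma_2$. The index form of $\gamma_1$ is $I(V)+t\int\zeta_1|V|^2$, where $I$ is the index form at $t=0$. On normal fields vanishing at the ends, $I\ge0$. A null field of the sum would be a Jacobi field vanishing on an interval, so the sum is positive definite. The same argument applies to $\gamma_2$. Hence $(x,y)$ is regular.

We claim that $\mathcal J_1^{-1}\to0$ as $t\to\infty$. The Jacobi field $V_t$ with boundary values $0$ and $W$ minimizes the index form for these values. Compare it with a fixed field that vanishes on $\supp\zeta_1$. This shows that $V_t$ is bounded in $H^1$ and that $\int\zeta_1|V_t|^2\to0$. Let $a$ be the infimum of the times at which $\zeta_1>0$. On $[0,a]$, any limit of $V_t$ is a Jacobi field vanishing at both ends. It is zero, since interior points of a minimizer are not conjugate to $x$. Thus $V_t'(0)\to0$, as claimed.

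The map $\mathcal J_2$ does not depend on $t$, so \eqref{eq:jac} gives $\Delta>0$ for large $t$. Since $\Delta^2$ is analytic in $t>0$, it is positive for arbitrarily small $t$ as well.
\end{proof}

\begin{lemma}\label{lem:forest}
For a residual set of metrics, the component of almost every vertex of the cut graph is a tree.
\end{lemma}
\begin{proof}
The maps $\kappa$ depend continuously on the metric and are defined on open sets of pairs $(g,z)$. Countably many of them suffice. Hence the set of $(g,z)$ for which $z$ lies on a cycle is a countable union of closed sets, each with $z$ confined to a compact set. The measure of the $g$-slice of such a set is upper semicontinuous. The desired metrics therefore form a $G_\delta$, and it remains to prove density.

Choose smooth functions $u_i$ with dense span in $C(M)$ and with $\sum_i\|u_i\|_{C^k}<\infty$ for every $k$. Put $g_t=\exp(2\sum_it_iu_i)g$, where the $t_i$ are independent and uniform on $[-1,1]$. After scaling the $u_i$, all $g_t$ lie in a given neighbourhood of $g$. We show that the pairs $(t,z)$ with $z$ on a cycle form a null set.

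Consider a walk $z_j=(x_j,\xi_j)$, $0\le j\le l$. Label the two geodesics $\gamma_{j,1},\gamma_{j,2}$ of its $j$th edge so that $\tau_j>0$. Keep $z_0$ fixed, differentiate $\Phi_j(x_j,x_{j-1};t)=0$ in $t_i$, multiply by $\tau_j$ and sum. The sum telescopes to
\[
\xi_l\cdot\partial_{t_i}x_l=-\sum_{j=1}^l\tau_j\Big(\int_{\gamma_{j,1}}u_i-\int_{\gamma_{j,2}}u_i\Big).
\]
Almost everywhere on $\{x_l=x_0\}$, the left side vanishes for every $i$. Writing $|\gamma|$ for arclength measure on $\gamma$, we obtain
\begin{equation}\label{eq:cancel}
\sum_j\tau_j\big(|\gamma_{j,1}|-|\gamma_{j,2}|\big)=0.
\end{equation}

Now let the walk be a cycle, so that $l\ge3$. By Lemma~\ref{lem:ae} we may assume that its base points are distinct. Exactly four segments then end at $x_j$, two with positive weight and two with negative weight. Their outward directions are distinct, because a direction determines its cut point.

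Compare the densities of \eqref{eq:cancel} on two opposite short rays from $x_j$. A segment with $x_j$ in its interior contributes equally to both. So each segment ending at $x_j$ has a partner ending there with the opposite direction and the same weight. Consequently the positive segments join into a closed geodesic, and so do the negative ones. These two geodesics have different tangent lines at $x_0$, yet by \eqref{eq:cancel} they have the same image. Thus the geodesic extending $\gamma_{1,1}$ returns to $x_0$ with a different tangent line.

A geodesic has only countably many such self-crossing times. By Fubini's theorem along the geodesic flow, the unit vectors at which they occur form a null set. The map from $\Sigma$ to the unit tangent bundle that records the initial vector of one minimizer is a local diffeomorphism. Indeed, the minimizer is nonconjugate and crosses the cut locus transversally. The remaining vertices $z_0$ therefore form a null set for each $t$. Fubini's theorem completes the proof.
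\end{proof}

\section{Curved dispersion operator}\label{sec:op}
\begin{definition}\label{def:op}
A real function $\psi\in C[0,\infty)\cap C^\infty(0,\infty)$ is \emph{admissible} if
\[
|\psi'(t)|+t|\psi''(t)|=O(t^{\beta-1})\quad(t\to0)
\]
for some $\beta\in(0,1]$, with $\beta>1/2$ when $n=2$. For a real $w\in C^\infty(M)$, the \emph{curved dispersion operator} $T$ on $L^2(M)$ has kernel
\[
K(x,y)=w(x)\,\psi(d(x,y))\,w(y).
\]
\end{definition}

If a law $P$ has smooth positive density $w^2$, then $T$ is unitarily equivalent to the operator $q\mapsto E_P[\psi(d(\cdot,X))q(X)]$ on $L^2(P)$. We identify the two. Its eigenvalues are the limits of those of the sample matrices $(\psi(d(X_i,X_j))/N)_{i,j\le N}$ (Koltchinskii and Gin\'e, 2000). For a compact self-adjoint $B$, let $\cN_\pm(t;B)$ count the eigenvalues of $\pm B$ above $t>0$, and put $\cN=\cN_++\cN_-$.

\subsection{Weights and phases}
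Give the edge $e=(x,y,\tau)$ the weight
\begin{equation}\label{eq:weight}
a(e)=(2\pi)^{(n-1)/2}\,w(x)w(y)\,\psi'(d(x,y))\,\Delta^{-1/2}\,|\tau|^{-s}.
\end{equation}
Cycles also carry phases, which we now define. Fix a chart at each point of $M$. Let $Q_e(X,Y,S)$ be the quadratic term in the Taylor expansion of $\tau\Phi(x,y)$ at $e$, and define the oscillatory integral
\[
U_eu(X)=\frac{(|\tau|^{n-1}\Delta)^{1/2}}{(2\pi)^{(n+1)/2}}\iint e^{iQ_e(X,Y,S)}u(Y)\,dY\,dS.
\]
This operator is unitary on $L^2(\R^n)$. To see this, rotate coordinates so that $\Phi_x$ and $\Phi_y$ lie along the last axes. The $S$-integral imposes $\Phi_x\cdot X+\Phi_y\cdot Y=0$. Up to factors of modulus one, what remains is a normalized dilation in the last variable and a normalized Fourier transform in the others. Also $U_{\bar e}=U_e^*$.

The form $Q_e$ generates the derivative of $\tg\circ\sr^{-1}$ at $e$. Thus $U_e$ is a multiple of a metaplectic operator, and conjugation by $U_e$ transforms phase-space translations by that derivative (Folland, 1989, Ch.~4). By Lemma~\ref{lem:ae}, on almost every component the product of the $U_e$ along any closed walk commutes with all these translations. It is therefore a scalar.

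Transporting along a spanning tree, we obtain unitaries $\mathcal U_z$ and numbers $m(e)$ with
\begin{equation}\label{eq:gauge}
U_e=m(e)\,\mathcal U_{\tg(e)}\mathcal U_{\sr(e)}^{-1},\qquad |m(e)|=1,\qquad m(\bar e)=\overline{m(e)}.
\end{equation}
Only the products of the $m(e)$ along closed walks will matter. These do not depend on the charts, since a change of chart conjugates the product of the $U_e$ by a unitary. On a tree we may take $m\equiv1$.

\subsection{Spectral measure of the cut graph}
Fix an even $\rho\in C_c^\infty(\R)$ that equals $1$ near $0$ and is nonincreasing on $[0,\infty)$. For $0<\delta<1$ put $\rho_\delta(\tau)=\rho(\delta\tau)-\rho(\tau/\delta)$. A \emph{cutoff} is a symmetric smooth function $0\le\chi\le1$ with compact support in $\Omega\cap\{\Delta>0\}$. A sequence of cutoffs $\chi_j$ is \emph{exhausting} if it is eventually $1$ on each compact subset of that set.

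\begin{definition}
Let $A_{\chi,\delta}$ be the Hermitian matrix, indexed by the vertices of a component, whose $(\tg(e),\sr(e))$ entry is $\chi(x,y)\rho_\delta(\tau)a(e)m(e)$. For $t>0$ put
\[
\nu^\pm_{\chi,\delta}(t)=(2\pi)^{-n}\int_{T^*M}\big[\mathbf 1_{(t,\infty)}(\pm A_{\chi,\delta})\big]_{zz}\,dz.
\]
\end{definition}

The edges that contribute lie in a compact set on which $\sr$ is a local diffeomorphism. So the entries and the number of nonzero entries per row are bounded, and $A_{\chi,\delta}$ is uniformly bounded on $\ell^2$. The integrand vanishes off a compact set.

\section{Change in the distribution of data on a manifold}\label{sec:test}
Let $P$ have a smooth positive density, and let $\psi$ be admissible with $\psi'\ne0$ on $(0,\infty)$. For independent observations $X_1,\dots,X_N$, consider
\[
H_0:\ X_i\sim P\ \text{ for all } i,\qquad
H_1:\ X_i\sim\begin{cases}P,& i\le Nt^*,\\ (1+N^{-1/2}q)P,& i>Nt^*.\end{cases}
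\]
Here $t^*\in(0,1)$ is fixed, and $q$ is bounded with $E_Pq=0$. The CUSUM process of deviations from an origin $x$ is
\[
Z_N(t,x)=\frac1{\sqrt N}\sum_{i\le Nt}\Big\{\psi(d(x,X_i))-\frac1N\sum_{j\le N}\psi(d(x,X_j))\Big\}.
\]
To avoid choosing an origin, we let each observation serve as one:
\[
\mathcal M_N=\max_{0\le t\le1}\Big\{\frac1N\sum_{j\le N}Z_N(t,X_j)^2\Big\}^{1/2}.
\]

The functions $\psi(d(x,\cdot))$ are uniformly H\"older in $x$, so they form a Donsker class. By the sequential Donsker theorem and Le Cam's third lemma (van der Vaart and Wellner, 1996, Sections 2.12 and 3.10), $Z_N$ converges in law in the uniform norm to a continuous process. Hence, under $H_1$,
\begin{equation}\label{eq:limit}
\mathcal M_N\Rightarrow\sup_t\|\mathbb B_t-\Upsilon(t)Tq\|,\qquad \Upsilon(t)=\min(t,t^*)-tt^*.
\end{equation}
The norm is that of $L^2(P)$, and $\mathbb B$ is a Brownian bridge in $L^2(P)$ whose law does not depend on $q$. The test rejects when $\mathcal M_N>c_\alpha$, where $\mathbb P(\sup_t\|\mathbb B_t\|\ge c_\alpha)=\alpha$. Any consistent estimate of $c_\alpha$ may be used instead.

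A test has appreciable local power only in a limited number of directions (Janssen, 2000). The following quantity counts them.

\begin{definition}
Fix $\varpi\in(\alpha,1)$. The \emph{detection dimension} $\mathcal D(L)$ is the largest dimension of a space of bounded mean-zero functions in which every $q$ with $\|q\|=L$ has $\liminf_N\mathbb P_{H_1}(\mathcal M_N>c_\alpha)\ge\varpi$.
\end{definition}

\section{Theoretical guarantees}\label{sec:theory}
We count the eigenvalues above $\epsilon=h^s$, so that $\epsilon^p=h^n$. Kernels and operators are identified, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. For a family $B_h$ define $\fd(B_h)\geq 0$ by
\[
\fd(B_h)^2=\limsup_{h\to0}h^n\inf_F\big\{\operatorname{rank}F+\|B_h-F\|_2^2\big\}.
\]
Then $\fd$ is subadditive. For self-adjoint $B_h$ and $0<\eta\le1$,
\begin{equation}\label{eq:count}
\limsup_{h\to0}h^n\cN(\eta;B_h)\le\eta^{-2}\fd(B_h)^2.
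\end{equation}

Put $\Dv K(x,y)=K(x+v,y)-2K(x,y)+K(x-v,y)$.

\begin{lemma}\label{lem:four}
Suppose the kernels $K_h$ have $x$-support in a fixed compact subset of a chart. Then, for every $\lambda>0$,
\[
\fd(K_h)^2\le C\lambda^n+C\limsup_{h\to0}h^n\sup_{|v|\le h/\lambda}\|\Dv K_h\|_2^2.
\]
In particular, a fixed such kernel with $\limsup_{v\to0}|v|^{-3}\|\Dv K\|_2^2\le c_0$ has $\fd(h^{-s}K)^2\le Cc_0^{n/(n+3)}$.
\end{lemma}
\begin{proof}
Expand in a Fourier series in $x$ on a larger cube, and keep the frequencies $|k|\le\lambda/h$. The rank is at most $C(1+\lambda/h)^n$. For every other $k$, the average of $\sin^4(k\cdot v/2)$ over $|v|\le h/\lambda$ is bounded below. Parseval's identity gives the first bound. For $K_h=h^{-s}K$ that bound is $C(\lambda^n+c_0\lambda^{-3})$, and we optimize in $\lambda$.
\end{proof}

We apply this lemma on $M$ through a fixed partition of unity.

Next let $c\in C_c^\infty(\Omega\times(\R\setminus\{0\}))$ be supported over a product of charts in which a sign of $\Phi$ has been chosen. Define
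\[
I_h(c)(x,y)=(2\pi h)^{-(n+1)/2}\int e^{i\tau\Phi(x,y)/h}c(x,y,\tau)\,d\tau,
\]
and put $E(c)=\sr(\supp c\cap\{\Phi=0\})$. For $z=(y_0,\xi)$ and $u\in L^2(\R^n)$, define the wave packet
\[
J_zu(y)=h^{-n/4}e^{i\xi\cdot(y-y_0)/h}u\big((y-y_0)/\sqrt h\big).
\]
On $M$ it is restricted to the chart and extended by zero. Packets at distinct $z$ are asymptotically orthogonal. When $\|u\|=1$, Plancherel's theorem gives, on $\R^n$,
\begin{equation}\label{eq:res}
(2\pi h)^{-n}\int\langle\,\cdot\,,J_zu\rangle J_zu\,dz=\mathrm{Id}.
\end{equation}

\begin{lemma}\label{lem:packet}
The following hold as $h\to0$.
\begin{itemize}
\item[(i)] If $u\in C_c^\infty$ and $E'$ is a neighbourhood of $E(c)$, then $\|I_h(c)J_zu\|\le C_kh^k(1+|z|)^{-k}$ for all $k$ and all $z\notin E'$.
\item[(ii)] $\fd(I_h(c))^2\le2(2\pi)^{-n}|E(c)|$.
\item[(iii)] If $\Delta>0$ on $\supp c$, then $I_h(c)$ is uniformly bounded on $L^2$. For each $z$ and $u\in L^2$,
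\[
I_h(c)J_zu=\sum_{e:\,\sr(e)=z}\frac{c(e)}{(|\tau|^{n-1}\Delta)^{1/2}}\,J_{\tg(e)}U_eu+o(1)\quad\text{in }L^2.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) On the support of the integrand, $y=y_0+O(\sqrt h)$. The $(y,\tau)$-gradient of the phase is $(\tau\Phi_y+\xi,\Phi)$. By compactness, its length is at least a constant times $1+|\xi|$. Each integration by parts gains a factor $\sqrt h/(1+|\xi|)$, and only bounded $y_0$ contribute.

(ii) Take a unit $u\in C_c^\infty$ and a bounded $E'$, and let $H$ be the integral \eqref{eq:res} restricted to $E'$. Then $0\le H\le1$ and $\tr H=(2\pi h)^{-n}|E'|$. The spectral projection $\Pi=\mathbf 1_{[1/2,1]}(H)$ has rank at most $2\tr H$, and $1-\Pi\le2(1-H)$. By (i),
\[
\|I_h(c)(1-\Pi)\|_2^2\le2(2\pi h)^{-n}\int_{z\notin E'}\|I_h(c)J_zu\|^2dz\longrightarrow0.
\]
Now shrink $E'$ to the compact set $E(c)$.

(iii) Replace $\tau$ by $h\tau$. The amplitudes $h^{-(n-1)/2}c(x,y,h\tau)$ are bounded in the symbol class $S^{(n-1)/2}$. So the $I_h(c)$ form a bounded family of compactly supported Fourier integral operators of order zero, associated with a local canonical graph. Such a family is bounded on $L^2$ (H\"ormander, 1985, Theorem 25.3.1).

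We may therefore assume $u\in C_c^\infty$. By (i), we may also assume that $c$ is supported near a single edge $e$ with $\sr(e)=z$. Substitute $(x,y,\tau)=e+\sqrt h(X,Y,S)$. The constant term of $\tau\Phi$ is zero, and its linear terms match the phases of the two packets. Thus $I_h(c)J_zu=J_{\tg(e)}u_h$, where
\[
u_h(X)=(2\pi)^{-(n+1)/2}\iint e^{iQ_h}\,c\big(e+\sqrt h(X,Y,S)\big)\,u(Y)\,dY\,dS.
\]
Here $Q_h\to Q_e$ locally in $C^\infty$, and the derivatives of $Q_h$ of each order at least two are uniformly bounded. Since $\Delta>0$, on the support we have $|\nabla_{Y,S}Q_h|\ge C^{-1}|(X,S)|-C$. Integrate by parts repeatedly in $(Y,S)$, using the operator $(1-i\nabla Q_h\cdot\nabla)/(1+|\nabla Q_h|^2)$. The integrand becomes $O((1+|X|+|S|)^{-k})$ for any $k$, uniformly in $h$. Dominated convergence gives $u_h\to c(e)(|\tau|^{n-1}\Delta)^{-1/2}U_eu$ in $L^2$.
\end{proof}

On $\Omega$, the kernel $K$ is a smooth function minus $\frac12b|\Phi|$, where
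\[
b=w(x)w(y)\,\frac{\psi(d_1)-\psi(d_2)}{d_1-d_2}
\]
is smooth, symmetric and bounded. For a cutoff $\chi$, let $T_\chi$ have kernel $K_\chi=-\frac12\chi b|\Phi|$. For $b_0\in C_c^\infty(\Omega)$ put
\begin{equation}\label{eq:B}
B_h(b_0,\delta)=\frac{h^{-(n+1)/2}}{2\pi}\,b_0\int e^{i\tau\Phi/h}\rho_\delta(\tau)\tau^{-2}\,d\tau.
\end{equation}
This kernel is real and does not depend on the sign of $\Phi$. It is a finite sum of operators $I_h(c)$, with total amplitude $(2\pi)^{(n-1)/2}b_0\rho_\delta\tau^{-2}$.

\begin{lemma}\label{lem:band}
As $\delta\to0$,
\[
\fd\big(-\tfrac12h^{-s}b_0|\Phi|-B_h(b_0,\delta)\big)\to0,
\]
uniformly over smooth $b_0$ with a common bound and a common compact support in $\Omega$.
\end{lemma}
\begin{proof}
Put
\[
\mathsf H_\Lambda(t)=\frac1{2\pi}\int e^{i\tau t}\,\frac{1-\rho(\tau/\Lambda)}{\tau^2}\,d\tau,\qquad \mathsf L_\Lambda(t)=-\tfrac12|t|-\mathsf H_\Lambda(t).
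\]
The difference in the lemma is $h^{-s}b_0\{\mathsf H_{1/(\delta h)}(\Phi)+\mathsf L_{\delta/h}(\Phi)\}$. Plancherel's theorem and the coarea formula give $\|b_0\mathsf H_\Lambda(\Phi)\|_2^2\le C\Lambda^{-3}$. So the first part has $\fd^2\le C\delta^3$.

For the second part, $\mathsf L_\Lambda''(t)=-\Lambda\check\rho(\Lambda t)$, where $\check\rho$ is the inverse Fourier transform of $\rho$. The functions $\mathsf L_\Lambda$ and $\mathsf L_\Lambda'$ are locally bounded, uniformly for $\Lambda\ge1$. Hence
\[
\|\Dv\{b_0\mathsf L_\Lambda(\Phi)\}\|_2^2\le|v|^4\,(C\Lambda+O(1)),
\]
and derivatives of $b_0$ enter only the $O(1)$ term. Lemma~\ref{lem:four} gives $\fd^2\le C(\lambda^n+\delta\lambda^{-4})$. Take $\lambda=\delta^{1/(n+4)}$.
\end{proof}

The next lemma removes the diagonal, the irregular cut pairs and the untwisted pairs.

\begin{lemma}\label{lem:approx}
For every exhausting sequence, $\fd(h^{-s}(T-T_{\chi_j}))\to0$.
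\end{lemma}
\begin{proof}
\emph{The diagonal.} Near the diagonal, $|\Dv K|\le C|v|^\beta$ where $d\le C|v|$, and $|\Dv K|\le C|v|^2d^{\beta-2}$ elsewhere. The squared integral there is
\[
O\Big(|v|^{2\beta+n}+|v|^4\int_{|v|}^1t^{2\beta+n-5}dt\Big)=o(|v|^3),
\]
because $2\beta+n>3$. The same holds after multiplication by a smooth function. By Lemma~\ref{lem:four}, $\fd(h^{-s}K')=0$ whenever $K'$ is smooth, or is the product of $K$ and a smooth function vanishing near all cut pairs.

\emph{Irregular pairs.} Cover $Z$ by finitely many product charts in which (F2) holds. In each, $F_y(x)=c|x|^2-d(x,y)$ is convex and uniformly Lipschitz. Its distributional Laplacian $\mu_y$ is a positive measure, and testing against a bump function gives $\mu_y(B(x,t))\le Ct^{n-1}$. So $\mu_y$ vanishes on sets of zero $(n-1)$-dimensional measure. By (F1), the locally finite measure $\mu=\mu_y(dx)\,dy$ gives no mass to $Z$.

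Convexity and the Lipschitz bound give
\[
0\le\Dv F_y\le C|v|,\qquad \int_E\Dv F_y\,dx\le|v|^2\mu_y\big(E+\overline B(0,|v|)\big).
\]
Let $0\le\omega\le1$ be smooth, equal to $1$ near $Z$, and supported in a small neighbourhood of $Z$. Taylor's formula for $\psi$, together with \eqref{eq:kink} and the product rule, yields
\[
|\Dv\{\omega(K-K_\chi)\}|\le C\,\mathbf 1_{\supp\omega}\,\Dv F_y+O(|v|^2).
\]
The constant $C$ does not depend on $\omega$ or $\chi$. Consequently
\[
\limsup_{v\to0}|v|^{-3}\|\Dv\{\omega(K-K_\chi)\}\|_2^2\le C\mu(\supp\omega).
\]
Given $\eta>0$, Lemma~\ref{lem:four} lets us fix $\omega$ so that $\fd(h^{-s}\omega(K-K_\chi))\le\eta$ for all $\chi$.

\emph{Untwisted pairs.} The cut pairs in $\supp(1-\omega)$ form a compact subset of $\Sigma$. Choose $\omega_1\in C_c^\infty(\Omega)$ equal to $1$ near it. Up to kernels covered by the first step,
\[
(1-\omega)(K-K_{\chi_j})=-\tfrac12b_j|\Phi|,\qquad b_j=(1-\omega)\,\omega_1\,(1-\chi_j)\,b.
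\]
By Lemma~\ref{lem:band}, we can fix $\delta$ so that replacing $-\frac12h^{-s}b_j|\Phi|$ by $B_h(b_j,\delta)$ costs at most $\eta$ for every $j$.

Use a fixed partition of unity to write $B_h(b_j,\delta)$ as a sum of operators $I_h(c)$. Their amplitudes are supported in a fixed compact set, and $\sup_{\supp b_j}\Delta\to0$. By \eqref{eq:liou} and the area formula, each $|E(c)|$ tends to zero. Lemma~\ref{lem:packet}(ii) gives $\fd(B_h(b_j,\delta))\to0$. Thus $\limsup_j\fd(h^{-s}(T-T_{\chi_j}))\le2\eta$.
\end{proof}

\begin{lemma}\label{lem:szego}
For $B_h=B_h(\chi b,\delta)$ and $0<t<t'$,
\[
\limsup_{h\to0}h^n\cN_\pm(t';B_h)\le\nu^\pm_{\chi,\delta}(t)\le\liminf_{h\to0}h^n\cN_\pm(t;B_h).
\]
\end{lemma}
\begin{proof}
The operators $B_h$ are self-adjoint and uniformly bounded. Choose real smooth $\zeta_i$ supported in charts with $\sum_i\zeta_i^2=1$, and a unit $u\in C_c^\infty$. For $k\ge2$, \eqref{eq:res} gives
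\[
h^n\tr B_h^k=(2\pi)^{-n}\sum_i\int\langle B_h^k\zeta_iJ_zu,\zeta_iJ_zu\rangle\,dz.
\]
By Lemma~\ref{lem:packet}(iii), \eqref{eq:weight} and \eqref{eq:B},
\[
B_hJ_zu=\sum_{\sr(e)=z}\chi\rho_\delta\,a(e)\,J_{\tg(e)}U_eu+o(1)
\]
for every $u\in L^2$. Iterate this $k$ times. By asymptotic orthogonality, only walks that return to $z$ contribute to the inner product. By \eqref{eq:gauge}, the integrand therefore tends to $\zeta_i^2[A_{\chi,\delta}^k]_{zz}$ for almost every $z$.

The integrand is bounded, and Lemma~\ref{lem:packet}(i) controls it outside a compact set. Hence
\[
h^n\tr B_h^k\longrightarrow(2\pi)^{-n}\int[A_{\chi,\delta}^k]_{zz}\,dz,\qquad k\ge2.
\]
Consider the measure that puts mass $h^n\lambda^2$ at each eigenvalue $\lambda$ of $B_h$. These measures have a common compact support, and all their moments converge. They thus converge weakly to $\lambda^2$ times the integrated spectral measure that defines $\nu^\pm_{\chi,\delta}$. The inequalities follow.
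\end{proof}

\begin{theorem}[Weyl law]\label{thm:weyl}
Let $(M,g)$ be a connected closed smooth Riemannian manifold of dimension $n\ge2$. Let $\psi$ be admissible and $w\in C^\infty(M)$ real. Then the limits
\[
C_\pm=\lim_{\epsilon\to0}\epsilon^{2n/(n+3)}\cN_\pm(\epsilon;T)
\]
exist and are finite. Equivalently, $k^{(n+3)/(2n)}\lambda_k^\pm\to C_\pm^{1/p}$. For every exhausting sequence,
\begin{equation}\label{eq:main}
C_\pm=\lim_{j\to\infty}\lim_{\delta\to0}\frac1{(2\pi)^n}\int_{T^*M}\big[\mathbf 1_{(1,\infty)}(\pm A_{\chi_j,\delta})\big]_{zz}\,dz.
\end{equation}
\end{theorem}
\begin{proof}
Fix a sign and a cutoff $\chi$. Let $\overline C$ and $\underline C$ be the upper and lower limits of $\epsilon^p\cN_\pm(\epsilon;T_\chi)$, and put $\fd_\delta=\fd(h^{-s}T_\chi-B_h(\chi b,\delta))$. Weyl's inequality states that
\[
\cN_\pm(t+\eta;B+B')\le\cN_\pm(t;B)+\cN(\eta;B').
\]
With \eqref{eq:count} and Lemma~\ref{lem:szego}, it gives, for $0<\eta<1$,
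\[
(1+2\eta)^{-p}\,\overline C-\eta^{-2}\fd_\delta^2\ \le\ \nu^\pm_{\chi,\delta}(1)\ \le\ (1-\eta)^{-p}\,\underline C+\eta^{-2}\fd_\delta^2.
\]
By Lemma~\ref{lem:band}, $\fd_\delta\to0$, so in particular $\overline C<\infty$. Let $\delta\to0$ and then $\eta\to0$. We find $\overline C=\underline C=\lim_\delta\nu^\pm_{\chi,\delta}(1)$. Call this value $C_\pm(\chi)$.

Now let $\overline C,\underline C$ refer to $T$. The same inequalities hold with $C_\pm(\chi_j)$ in the middle and $\fd(h^{-s}(T-T_{\chi_j}))$ in place of $\fd_\delta$. By Lemma~\ref{lem:approx}, letting $j\to\infty$ and then $\eta\to0$ proves the theorem.
\end{proof}

\begin{theorem}[The Weyl constants]\label{thm:const}
Under the assumptions of Theorem~\ref{thm:weyl}, the following hold.
\begin{itemize}
\item[(a)] If each vertex has at most one outgoing edge of nonzero weight, then
\begin{equation}\label{eq:explicit}
C_+=C_-=\frac1{n(2\pi)^{2p}}\int_\Sigma\big|w(x)w(y)\psi'(d(x,y))\big|^p\,\Delta^{3/(n+3)}\,d\sigma.
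\end{equation}
\item[(b)] If some twisted pair has $w(x)w(y)\psi'(d(x,y))\ne0$, then $C_+>0$ and $C_->0$. Otherwise $C_+=C_-=0$.
\item[(c)] There is a residual set of metrics on $M$ for which $C_+=C_->0$ for every positive smooth $w$ and every admissible $\psi$ with $\psi'\ne0$ on $(0,\infty)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The nonzero blocks of $A_{\chi,\delta}$ are $2\times2$ with zero diagonal. Their eigenvalues $\pm|\chi\rho_\delta a|$ each have spectral mass $1/2$ at either vertex. By \eqref{eq:liou},
\[
\nu^\pm_{\chi,\delta}(1)=\frac1{2(2\pi)^n}\iint\mathbf 1\{|\chi\rho_\delta a|>1\}\,|\tau|^{n-1}\Delta\,d\sigma\,d\tau.
\]
The cutoffs are at most $1$ and eventually equal $1$ at each edge, so Fatou's lemma removes them in the limit. The $\tau$-integral is then $(2/n)|a(x,y,1)|^p$. Substituting \eqref{eq:weight} gives \eqref{eq:explicit}.

(b) Without such a pair, all weights vanish. Suppose $(x,y)$ is such a pair. The maps from $\Sigma$ to the projectivized cotangent bundle induced by $\sr$ and $\tg$ are local diffeomorphisms there. Choose small disjoint neighbourhoods $U\ni x$ and $V\ni y$ so that both maps are injective on $\Sigma\cap(U\times V)$, and so that $U\times U$ and $V\times V$ contain no cut pairs.

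Let $0\le\zeta\le1$ be smooth, supported in $U\cup V$, and equal to $1$ at $x$ and $y$. Part (a) applies to the weight $\zeta w$, that is, to the operator $\zeta T\zeta$, and gives positive constants. The min--max principle gives $\cN_\pm(\epsilon;T)\ge\cN_\pm(\epsilon;\zeta T\zeta)$.

(c) Intersect the sets of Lemmas~\ref{lem:dense} and~\ref{lem:forest}. Positivity follows from (b). On a tree, changing the signs of alternate vertices conjugates $A_{\chi,\delta}$ into $-A_{\chi,\delta}$. So $\nu^+_{\chi,\delta}=\nu^-_{\chi,\delta}$, and \eqref{eq:main} gives $C_+=C_-$.
\end{proof}

\begin{remark}
Part (a) can be checked on the projective plane of curvature one, with $w=1$. There $\Delta=8$ and $\sigma(\Sigma)=\pi^2$, so $C_\pm=2^{-4/5}\pi^{2/5}|\psi'(\pi/2)|^{4/5}$. For smooth $\psi$, the Legendre expansion gives the same value. In even degree $l$, the eigenvalue is $\{(-1)^{l/2}2^{3/2}\pi^{1/2}\psi'(\pi/2)+o(1)\}\,l^{-5/2}$, with multiplicity $2l+1$.
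\end{remark}

\begin{remark}
In the setting of (c), the proportion of negative eigenvalues among the $k$ largest in modulus tends to $1/2$. This includes the geodesic Gaussian and exponential kernels at every fixed bandwidth, whose Euclidean versions have no negative eigenvalues.
\end{remark}

We return to the test of Section~\ref{sec:test}. Define the bounded random variable
\[
\Theta=\inf\Big\{\vartheta\ge0:\ \sup_t\big(\|\mathbb B_t\|^2+\vartheta^2\Upsilon(t)^2\big)>c_\alpha^2\Big\}.
\]
It satisfies $\mathbb P(\Theta=0)=\alpha$.

\begin{corollary}\label{cor:power}
Under the assumptions of Section~\ref{sec:test}, as $L\to\infty$, we have $\mathcal D(L)\asymp L^p$ if $M$ has a twisted pair, and $\mathcal D(L)=o(L^p)$ otherwise. If $\Theta$ has a unique $\varpi$-quantile $\vartheta_\varpi$, as it does for all but countably many $\varpi$, then
\[
\lim_{L\to\infty}L^{-p}\,\mathcal D(L)=(C_++C_-)\,\vartheta_\varpi^{-p}.
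\]
\end{corollary}
\begin{proof}
Choose $0<\vartheta'<\vartheta''$ with $\mathbb P(\Theta\le\vartheta')<\varpi<\mathbb P(\Theta<\vartheta'')$. Order the eigenfunctions with nonzero eigenvalues by decreasing modulus. They are continuous. Let $\Pi_k$ project onto those after the first $k$.

If $q$ is orthogonal to the first $k$, then $Tq$ lies in the range of $\Pi_k$, so
\[
\Big|\,\|\mathbb B_t-\Upsilon(t)Tq\|-\big(\|\mathbb B_t\|^2+\Upsilon(t)^2\|Tq\|^2\big)^{1/2}\Big|\le2\|\Pi_k\mathbb B_t\|.
\]
The path of $\mathbb B$ is compact. Almost surely, the right side therefore tends to zero uniformly in $t$ as $k\to\infty$.

The supremum in the definition of $\Theta$ is strictly below $c_\alpha^2$ for $\vartheta<\Theta$, and strictly above it for $\vartheta>\Theta$. By \eqref{eq:limit} and the portmanteau theorem, we can thus fix $k$ with the following property. For all $q$ orthogonal to the first $k$ eigenfunctions, the limiting power is below $\varpi$ when $\|Tq\|\le\vartheta'$, and above $\varpi$ when $\|Tq\|\ge\vartheta''$. It follows that
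\begin{equation}\label{eq:sandwich}
\cN(\vartheta''/L;T)-k-1\le\mathcal D(L)\le\cN(\vartheta'/L;T)+k.
\end{equation}
For the lower bound, take the mean-zero functions in the span of the eigenfunctions after the first $k$ with $|\lambda|>\vartheta''/L$. For the upper bound, a space of larger dimension contains a $q$ of norm $L$ that is orthogonal to the first $k$ eigenfunctions and to all those with $|\lambda|>\vartheta'/L$.

Now apply Theorems~\ref{thm:weyl} and~\ref{thm:const}(b). When the quantile is unique, let $\vartheta',\vartheta''\to\vartheta_\varpi$.
\end{proof}

\section{Change in toroidal and spherical data}\label{sec:ex}
\begin{corollary}\label{cor:three}
Let $\psi(t)=t^2$, and let $P$ have a smooth positive density. The $k$th largest eigenvalue modulus and the detection dimension have the following exact orders.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Surface & $|\lambda_k|$ & $\mathcal D(L)$\\ \hline
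Flat square torus & $k^{-2}$ & $L^{1/2}$\\
Round sphere & $k^{-3/2}$ & $L^{2/3}$\\
Ring torus, $0<r<R$ & $k^{-5/4}$ & $L^{4/5}$\\ \hline
\end{tabular}
\end{center}
On every connected closed smooth surface, $\mathcal D(L)=O(L^{4/5})$.
\end{corollary}
\begin{proof}
The last row and the general bound follow from Lemma~\ref{lem:torus}, the two theorems and Corollary~\ref{cor:power}. For the other rows we may take $P$ uniform, since a positive smooth weight changes singular values only by bounded factors.

On the flat torus, $d^2$ is the sum of two squared circular distances. Apart from the constant, its nonzero Fourier coefficients sit at $(l,0)$ and $(0,l)$ and have size of order $l^{-2}$.

On the unit sphere, composition with the antipodal map turns the kernel into $(\pi-d)^2$. This is smooth off the diagonal, and near the diagonal it equals $-2\pi d$ plus a smooth function. It is thus an elliptic pseudodifferential operator of order $-3$, with singular values of order $k^{-3/2}$ (Birman and Solomyak, 1970).

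In both cases \eqref{eq:sandwich} gives the order of $\mathcal D(L)$.
\end{proof}

\section{Conclusion}\label{sec:end}
Admissible geodesic kernels with smooth weights obey a Weyl law on every closed manifold of dimension at least two. Its constants are determined by pairs of competing geodesics. For pairs of angles, replacing the flat metric by that of a ring torus raises the exponent of the detection dimension of the squared-distance CUSUM from $1/2$ to $4/5$. This gives one precise sense to the suggestion of Biswas, Banerjee and Laha that curvature adds sensitivity.

The comparison concerns this geodesic test, with $N\to\infty$ before $L\to\infty$. It is not a statement about their area-based statistic or about optimality among all tests. Two spectral questions remain open here. Without a twisted pair, our general result is only $\lambda_k^\pm=o(k^{-(n+3)/(2n)})$. We also do not decide whether $C_+=C_-$ for every metric, or on the ring torus.

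\end{document}
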